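# The Optimal Linear Rate of Distributed Span Methods on Every Network with Delays, and a Matching Asynchronous Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study personalized and consensus optimization over a connected network in which every link has its own known integer delay bound. The local costs are strongly convex, with Lipschitz gradients and Hessians. For every such network we determine exactly the best linear convergence factor per unit time, $\rho^*$, that span methods can guarantee uniformly in the dimension. These methods may perform unlimited local computation and send any number of vectors. The factor $\rho^*$ is the threshold of a matrix interpolation problem and can be computed by semidefinite programming and bisection. The lower bound already holds for quadratic costs.

Every factor above $\rho^*$ is attained by a globally convergent Newton-type method that uses no clock, no global synchronization and no Hessian exchange. It reaches accuracy $\varepsilon$ with $\log_2\log(1/\varepsilon)+O(1)$ gradient and Hessian evaluations per node. This method is designed offline from the network data and relays vectors. For the personalized problem we also give a method that uses only local data and one vector per link and step. Its accelerated term depends on a root mean square of the delays rather than on the largest one.

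## 1 Introduction

Let $N$ nodes be joined by a connected undirected network with edge set $\mathcal E$, and let node $i$ own a cost $f_i:\mathbb R^n\to\mathbb R$. We study the personalized problem

$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)+\frac1{2\beta}\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|^2 \tag{1}$$

and the consensus problem

$$\min_y\ \sum_{i=1}^N f_i(y). \tag{2}$$

Here $\beta>0$ and $w_{ij}>0$. Each $f_i$ is $\mu$-strongly convex with an $M$-Lipschitz gradient and a Lipschitz Hessian, and $\kappa=M/\mu$.

For (2), accelerated methods need $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ synchronous rounds, where $\chi$ is the condition number of a gossip matrix [1, 2]. Analogous bounds for (1) are given in [3, 4]. The accompanying lower bounds [1, 3, 4, 5] concern *span methods*, whose iterates are linear combinations of vectors obtained by local operations or received from neighbors. They establish an order of magnitude on suitably chosen instances. They do not identify the best rate on a given network.

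Second order methods aim to reduce the number of evaluations of the local costs. Network Newton [6] and its asynchronous version [7] converge linearly. The recent regularized methods [8, 9] circulate Hessian information. Jakovetić, Krejić and Malaspina [10] introduced DINAS, which exchanges no Hessians. On (1) it converges quadratically in the number of evaluations and linearly in the number of rounds. With local Hessian inverses, its asymptotic factor per round is $1/(1+\beta\mu)$ on every topology. However, each DINAS iteration computes a maximum over the whole network, which its authors identify as an obstacle to asynchronous operation. For (2), convergence is proved without a rate.

When links have different speeds, each synchronous round lasts as long as the slowest link. Asynchronous Jacobi-type methods [11] avoid rounds, and the rates in [12] depend on local delays, but these rates are not accelerated.

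In summary, two questions remain. What is the best possible rate on a given network with given delays? Can it be combined with quadratic convergence in the number of evaluations, without global synchronization?

**Contributions.** We answer both questions for span methods, for both formulations. We assume known symmetric integer delay bounds $\tau_{ij}$, and we count local computation separately from time. Let $d_{ij}$ be the shortest-path distance for the lengths $\tau_{ij}$, and let $D=\max d_{ij}$. In Section 2 we define a number $\rho^*=e^{-\alpha^*}\in(0,1)$ through a matrix interpolation problem, and a measure $R$ of the initial error.

1. **Lower bound (Theorem 5.1).** For every $\rho<\rho^*$ and every $T$, there are quadratic costs, in dimension linear in $T$, on which every span method has error at least $\rho^{T+D}R/(2\kappa)$ at time $T$.
2. **Matching method (Theorem 4.1).** For every $\rho\in(\rho^*,1)$, a Newton-type span method has error $O(\rho^T)$ and uses $\log_2T+O(1)$ evaluations per node. The constants do not depend on $n$. Its coefficients are computed offline from the network, $\beta$, $\mu$ and $M$. Each link relays up to $N$ vectors per step in each direction.
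3. **Local method (Theorem 4.2).** For (1), a method with one vector per link, direction and step, and no global problem constants, asymptotically gains one digit in time $O(\max\{\tau_{\max},\tau_{\rm rms}/\sqrt{\beta\mu}\})$. Here $\tau_{\rm rms}^2=\max_i\sum_{j\ne i}w_{ij}\tau_{ij}^2$. The evaluation count has the same form as above.
4. **Explicit rates (Section 6).** One eigenvalue equation determines $\alpha^*$ exactly on paths, and within a factor $O(\log N)$ on every network.

Thus the optimal worst-case time to accuracy $\varepsilon$ is $(1+o(1))\ln(1/\varepsilon)/\alpha^*$. To our knowledge this is new even for unit delays.

Several ideas come from other work. Frequency-domain analysis of optimization methods is developed in [13]. Nevanlinna–Pick interpolation has been used to find optimal rates within classes of time-invariant algorithms, both centralized [14] and distributed [15]. Delay patterns obeying a triangle inequality are known to give convex design problems [16]. Our duality argument follows the invariant-subspace approach to constrained interpolation [17]. The new step is to turn a dual certificate into convex costs that defeat all span methods. The local method uses wave variables [18], which were applied to delayed optimization in [19]. The local solver combines the damping of [20, 10] with the reuse of Hessians, as in [21].

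Section 2 gives the model and defines $\rho^*$. Section 3 presents the algorithms, and Section 4 analyzes them. Section 5 proves the lower bound. Section 6 derives explicit rates, and Section 7 concludes.

## 2 Model and preliminaries

**Assumption A1.** The network is connected and $N\ge2$. The matrix $W=[w_{ij}]$ is symmetric and nonnegative, with unit row sums. For $i\neq j$, we have $w_{ij}>0$ exactly when $j$ belongs to the set $O_i$ of neighbors of $i$.

**Assumption A2.** Each edge has an integer $\tau_{ij}=\tau_{ji}\ge1$, and a message sent over it arrives within $\tau_{ij}$ time units. Several messages may be in transit at once. Local computation takes no time.

**Assumption A3.** Each $f_i$ is twice differentiable, with $\mu I\preceq\nabla^2f_i\preceq MI$ and $0<\mu<M$. Its Hessian is $L$-Lipschitz in the spectral norm.

We write $x=(x_1,\dots,x_N)$, and $N\times N$ matrices act on such vectors blockwise. The vector $x^*$ is the solution of (1), or consists of $N$ copies of the solution of (2). Methods start at the origin. We put

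$$R=\frac1\mu\Big(\sum_i\|\nabla f_i(0)\|^2\Big)^{1/2}.$$

Strong convexity gives $\|x^*\|\le R$ in both formulations.

**Span methods.** Let $\mathcal S_i(t)=\{0\}$ for $t<0$. For $t=0,1,\dots$, let $\mathcal S_i(t)$ be the smallest subspace of $\mathbb R^n$ that

- contains $\mathcal S_i(t-1)$ and $\mathcal S_j(t-\tau_{ij})$ for all $j\in O_i$, and
- is mapped into itself by $\nabla f_i$.

A *span method* is one whose output at node $i$ and time $t$ lies in $\mathcal S_i(t)$ when all delays equal their bounds.

These subspaces are also closed under local Hessian products, shifted Hessian inverses and proximal steps. The coefficients of linear combinations are unrestricted, so line searches and global inner products are free. The class contains Network Newton, distributed ADMM, and DINAS with its block inner solver. It excludes operations on individual coordinates, such as transmitting the entries of a Hessian.

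**The coupling matrix.** Define $Q=I-V$, where

$$V=(M-\mu)\big(MI+\beta^{-1}(I-W)\big)^{-1}\ \text{ for (1)},\qquad V=\frac{M-\mu}{MN}\mathbf 1\mathbf 1^\top\ \text{ for (2)}.$$

In both cases $V$ is symmetric with positive entries, and $\kappa^{-1}I\preceq Q\preceq I$. For a pair $(x,g)$ we use the coordinates

$$p=\frac{g-\mu x}{M-\mu},\qquad z=\frac{Mx-g}{M-\mu},\qquad\text{so that}\qquad x=p+z,\quad g=Mp+\mu z. \tag{3}$$

Suppose that $g_i=\nabla f_i(x_i)$ for all $i$. The optimality condition of either problem reads $x=Vz$. Hence

$$x=x^*\iff p+Qz=0. \tag{4}$$

Two such pairs satisfy $g-g'=H(x-x')$ for a symmetric $H$ with $\mu I\preceq H\preceq MI$. Therefore

$$\langle p-p',z-z'\rangle\ge0. \tag{5}$$

**The number $\rho^*$.** A power series $Y(\zeta)=\sum_{k\ge0}Y_k\zeta^k$ with real $N\times N$ coefficients is *admissible* if

$$(Y_k)_{ij}=0\quad\text{whenever }k<d_{ij}.$$

In particular, $Y_0$ is diagonal. By the triangle inequality, products of admissible series are admissible. Let $\mathcal A$ be the set of admissible polynomials, and let $\operatorname{Re}X$ denote the Hermitian part of $X$. For $0<\rho<1$ put

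$$\mathcal P_\rho=\{Y(\rho):\ Y\in\mathcal A,\ \operatorname{Re}Y(\zeta)\succ0\text{ for }|\zeta|\le1\},$$

and define

$$\rho^*=\inf\{\rho\in(0,1):Q\in\mathcal P_\rho\},\qquad\alpha^*=-\ln\rho^*. \tag{6}$$

Theorem 6.1, whose proof does not use Sections 3–5, shows that $0<\rho^*<1$. For $Y$ as in the definition of $\mathcal P_\rho$, Harnack's inequality gives

$$\frac\delta2\,Y_0\preceq\operatorname{Re}Y(\zeta)\preceq\frac2\delta\,Y_0\qquad\text{for }|\zeta|\le1-\delta. \tag{7}$$

**Lemma 2.1.** *The following statements hold.*

*i) If an admissible series $Y$ converges in the open unit disc and satisfies $\operatorname{Re}Y\succeq\delta I$ there for some $\delta>0$, then $Y(\rho)\in\mathcal P_\rho$.*

*ii) $\mathcal P_\rho$ is a convex cone that contains $I$ and grows with $\rho$. It is closed under transposition, inversion, and congruence by positive diagonal matrices.*

*iii) If $X$ is symmetric, $\Omega$ is positive diagonal and $\Omega X\in\mathcal P_\rho$, then $X\in\mathcal P_\rho$.*

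*iv) If $Q+\epsilon I\in\mathcal P_\rho$ for all $\epsilon>0$, then $\rho\ge\rho^*$.*

*Proof.* i) Take $\lambda<1$ close to 1 and a long partial sum $\tilde Y$ of $Y(\lambda\zeta)$. Then $\operatorname{Re}\tilde Y\succeq\delta I/2$ on the closed disc, and $\|Y(\rho)-\tilde Y(\rho)\|<\rho^D\delta/2$. Adding $(\zeta/\rho)^D(Y(\rho)-\tilde Y(\rho))$ to $\tilde Y$ gives the required polynomial.

ii) For $\rho'>\rho$, use $Y(\rho\zeta/\rho')$. For inversion, note that $Y^{-1}=\epsilon\sum_k(I-\epsilon Y)^k$ uniformly on the closed disc when $\epsilon$ is small. Thus $Y^{-1}$ is admissible. Its Hermitian part is uniformly positive definite, so i) applies. The remaining claims follow from the definition and the symmetry of $d$.

iii) Write $\Omega=\operatorname{diag}(e^{2s_i})$. Congruence by $\Omega^{-1/2}$, followed by averaging with the transpose, gives $[X_{ij}\cosh(s_i-s_j)]\in\mathcal P_\rho$. The matrix $[1/\cosh(s_i-s_j)]$ has unit diagonal. It is positive semidefinite, because $1/\cosh$ has a positive Fourier transform. By the Schur product theorem, entrywise multiplication by this matrix preserves $\mathcal P_\rho$.

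iv) Fix $\rho'\in(\rho,1)$, and let $Y_\epsilon$ represent $Q+\epsilon I$. Two applications of (7) give $\operatorname{Re}Y_\epsilon(\rho\zeta/\rho')\succeq cQ$ for $|\zeta|\le1$, where $c>0$ depends only on $\rho$ and $\rho'$. For $\epsilon<c/\kappa$, the polynomial $Y_\epsilon(\rho\zeta/\rho')-\epsilon I$ shows that $Q\in\mathcal P_{\rho'}$. ∎

Membership in $\mathcal P_\rho$ is a finite-dimensional condition. Let $B(v_0,v_1,\dots)=(v_1,v_2,\dots)$ be the backward shift on $\ell^2$. Call a sequence *short* if it vanishes from index $D$ on, and *geometric* if it has the form $(u,\rho u,\rho^2u,\dots)$. The short and geometric scalar sequences span a $B$-invariant space $\mathcal M$ of dimension $D+1$. For a matrix polynomial $F$, let $F[B]$ be the operator $\sum_kF_k\otimes B^k$ on $\mathcal M^N$.

Write $F\equiv\tilde F$ if the two functions have the same first $D$ Taylor coefficients and the same value at $\rho$. For polynomials this is equivalent to $F[B]=\tilde F[B]$. We use the following matrix form of Sarason's interpolation theorem [22, 23].

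> For every matrix polynomial $F$ there is an analytic matrix function $\tilde F\equiv F$ on the open unit disc with $\sup_{|\zeta|<1}\|\tilde F(\zeta)\|=\|F[B]\|$.

**Lemma 2.2.** *A real matrix $X$ lies in $\mathcal P_\rho$ if and only if some $Y\in\mathcal A$ satisfies $Y(\rho)=X$ and $\operatorname{Re}Y[B]\succ0$.*

*Proof.* Necessity follows from Parseval's identity. Conversely, suppose that $\operatorname{Re}Y[B]\succ0$. The operator $2(I+Y[B])^{-1}-I$ has norm below 1 and is a polynomial in $Y[B]$. It therefore equals $F[B]$ for a real matrix polynomial $F$, and $(I+F)(I+Y)\equiv2I$.

Take $\tilde F\equiv F$ with supremum norm below 1. Averaging with $\overline{\tilde F(\bar\zeta)}$ makes its coefficients real. Then $\tilde Y=2(I+\tilde F)^{-1}-I$ has uniformly positive definite Hermitian part, and $\tilde Y\equiv Y$. Hence $\tilde Y$ is admissible and $\tilde Y(\rho)=X$. Apply Lemma 2.1 i). ∎

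After reduction modulo $\zeta^D(\zeta-\rho)$, the polynomial in Lemma 2.2 has degree at most $D$. Thus $Q\in\mathcal P_\rho$ is a linear matrix inequality of order $N(D+1)$, and $\rho^*$ can be found by bisection.

## 3 The algorithms

Both algorithms proceed in steps $t=0,1,\dots$, which each node counts for itself. At step $t$, node $i$ forms a vector $v_i(t)$ from the data it holds. It then finds a point $x_i(t)$ and an approximation $\hat g_i(t)$ of $\nabla f_i(x_i(t))$ such that

$$a_i\hat g_i(t)+b_ix_i(t)=v_i(t). \tag{8}$$

The scalars $a_i,b_i$ are fixed and satisfy $\sigma_i:=\min\{a_i\mu+b_i,\ a_iM+b_i\}>0$. Thus

$$\varphi_{i,t}(x)=a_if_i(x)+\tfrac12b_i\|x\|^2-\langle v_i(t),x\rangle$$

is $\sigma_i$-strongly convex. Denote its Newton direction by $\Delta(y)=-\nabla^2\varphi_{i,t}(y)^{-1}\nabla\varphi_{i,t}(y)$.

Node $i$ stores a point $y$, together with $\nabla f_i(y)$ and $\nabla^2f_i(y)$. Initially $y=x_i(-1)=0$. As long as $y$ is unchanged, computing $\Delta(y)$ requires no new evaluation.

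**Algorithm 3.1 (local solver with tolerance $\eta_i(t)>0$).**

1. If $\|\Delta(y)\|^2>\eta_i(t)$, set $y=x_i(t-1)$.
2. While $\|\Delta(y)\|^2>\eta_i(t)$, replace $y$ by $y+h\Delta(y)$, where $h$ is the first of $1,\frac12,\frac14,\dots$ such that
$$\|\nabla\varphi_{i,t}(y+h\Delta(y))\|\le(1-h/2)\|\nabla\varphi_{i,t}(y)\|.$$
3. Return $x_i(t)=y+\Delta(y)$ and $\hat g_i(t)=\nabla f_i(y)+\nabla^2f_i(y)\Delta(y)$.

The output satisfies (8). The error $e_i(t)=\hat g_i(t)-\nabla f_i(x_i(t))$ obeys

$$\|e_i(t)\|\le\tfrac12L\,\eta_i(t). \tag{9}$$

The first method applies to both formulations. Fix $\rho\in(\rho^*,1)$ and any $\eta>0$. Put

$$\delta=(\rho-\rho^*)/3,\qquad\rho_0=\rho-\delta,\qquad\rho_1=\rho-2\delta.$$

Choose $Y\in\mathcal A$ with $Y(\rho_1)=Q$ and $\operatorname{Re}Y\succ0$ on the closed disc. By averaging with the transpose, we take all $Y_k$ symmetric. Let $G_k=\rho_1^kY_k$, so that $\sum_kG_k=Q$.

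**Algorithm 3.2 (FN: filtered Newton method), step $t$ at node $i$.**

1. Wait until $\hat z_j(s)$ has arrived for all $j\ne i$ and $0\le s\le t-d_{ij}$.
2. Run Algorithm 3.1 with $\eta_i(t)=\eta\rho^t$ and
$$a_i=1-(G_0)_{ii},\quad b_i=M(G_0)_{ii}-\mu,\quad v_i(t)=-(M-\mu)\sum_{k=1}^t\sum_j(G_k)_{ij}\hat z_j(t-k).$$
3. Send $\hat z_i(t)=(Mx_i(t)-\hat g_i(t))/(M-\mu)$ to the other nodes along shortest paths.

Admissibility ensures that line 2 uses only available vectors. Also, $\sigma_i=(M-\mu)\min\{1,(G_0)_{ii}\}>0$.

The second method applies to (1). Let $\mu_i\ge\mu$ be a strong convexity constant of $f_i$ known to node $i$. The node computes the positive root $\alpha_i$ of

$$\sum_{j\in O_i}w_{ij}\big(\cosh(\alpha_i\tau_{ij})-1\big)=\beta\mu_i. \tag{10}$$

Fix any $\theta\in(0,1)$ and $\eta>0$. In one preliminary exchange, neighbors agree on

$$\alpha_{ij}=\sqrt\theta\,\min\{\alpha_i,\alpha_j\},\qquad r_{ij}=e^{-\alpha_{ij}\tau_{ij}},\qquad k_{ij}=w_{ij}(1-r_{ij})/\beta.$$

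**Algorithm 3.3 (WN: wave Newton method), step $t$ at node $i$.**

1. For each $j\in O_i$, wait for the vector $m_{ij}(t):=s_{ji}(t-\tau_{ij})$. If $t<\tau_{ij}$, set $m_{ij}(t)=0$.
2. Let $\tilde\alpha_i$ be the minimum of $\alpha_i$ and the scalars attached to the messages used so far.
3. Run Algorithm 3.1 with $\eta_i(t)=\eta e^{-\theta\tilde\alpha_it}$ and
$$a_i=1,\qquad b_i=\sum_{j\in O_i}k_{ij},\qquad v_i(t)=\sum_{j\in O_i}k_{ij}m_{ij}(t).$$
4. Send $s_{ij}(t)=x_i(t)+r_{ij}\big(x_i(t)-m_{ij}(t)\big)$ and $\tilde\alpha_i$ to each $j\in O_i$.

With $r_{ij}=0$ this would be a delayed Jacobi method. WN gives each link its own momentum and reduces the weight of the link accordingly.

Neither method uses a clock, and the iterates do not depend on arrival times. Under A2, induction shows that every node completes step $t$ by time $t$. For WN, time is counted from the end of the preliminary exchange. If a delay is finite but exceeds its bound, the recipient waits, and the same iterates are produced later. This is the sense in which the methods are asynchronous. Both are span methods.

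## 4 Convergence analysis

We first show that any stable linear rate can be combined with a doubly logarithmic number of evaluations.

**Lemma 4.1.** *Under A3, Algorithm 3.1 terminates. Let $0<\rho_0<\rho<1$. Suppose that $\eta_i(t)\le\eta\rho^t$, with equality from some step $t_1$ on, and that for all $T\ge0$*

$$\|x(T)-x^*\|^2\le C_0^2\Big(\rho_0^{2T}R^2+\mu^{-2}\sum_{t=0}^T\rho_0^{2(T-t)}\|e(t)\|^2\Big). \tag{11}$$

*Then*

$$\|x(T)-x^*\|\le C\big(R+\sqrt N L\eta/\mu\big)\rho^T \tag{12}$$

*with $C=C_0(1-\rho_0^2/\rho^2)^{-1/2}$. Up to any step $T\ge1$, each node evaluates derivatives at no more than $\log_2T+C'$ points. The constant $C'$ depends only on $N,\mu,M,L,R$, the constants above, and the parameters $a_i,b_i,\eta_i(\cdot)$.*

*Proof.* Put $\gamma=\|\nabla\varphi_{i,t}(y)\|$. Then $\|\Delta(y)\|\le\gamma/\sigma_i$, and for $0<h\le1$

$$\|\nabla\varphi_{i,t}(y+h\Delta(y))\|\le(1-h)\gamma+\frac{|a_i|L}{2\sigma_i^2}h^2\gamma^2.$$

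So $h$ is accepted whenever $|a_i|L\gamma h\le\sigma_i^2$, and $\gamma$ decreases geometrically. The loop ends once $\gamma^2\le\sigma_i^2\eta_i(t)$, if not before. Its number of evaluations is bounded in terms of $|a_i|L$, $\sigma_i$, $\eta_i(t)$ and an upper bound on the initial $\gamma$.

Substituting (9) into (11) gives (12).

By (8), $\nabla\varphi_{i,t}(x_i(t))=-a_ie_i(t)$. The Lipschitz constant of $\nabla\varphi_{i,t}$ does not depend on $t$. Hence (9), (12) and $\|x^*\|\le R$ give a constant $C_1$ such that

$$\|\nabla\varphi_{i,t}(x_i(s-1))\|\le C_1\rho^s\qquad(0\le s\le t). \tag{13}$$

Choose an integer $t_0\ge t_1$ with $(C_1/\sigma_i)^2\rho^{t_0}\le\eta$. By (13) and the first paragraph, steps $0,\dots,t_0$ use a bounded number of evaluations.

Suppose that line 1 resets $y$ at a step $s>t_0$. For $s\le t\le2s-t_0$, (13) gives

$$\|\Delta(x_i(s-1))\|^2\le\eta\rho^{2s-t_0}\le\eta\rho^t.$$

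The reset therefore costs one evaluation, and the next reset occurs at a step $s'$ with $s'-t_0>2(s-t_0)$. There are at most $1+\log_2T$ such resets up to step $T$. ∎

**Theorem 4.1.** *Let A1–A3 hold, consider (1) or (2), and let $\rho\in(\rho^*,1)$. The iterates of FN satisfy (12), where $C$ is bounded by a universal polynomial in $\kappa$, $1/(\kappa-1)$ and $1/(\rho-\rho^*)$. Up to step $T\ge1$, each node uses at most $\log_2T+C'$ evaluations, with $C'$ independent of $n$ and $T$.*

*Proof.* We verify (11). Let $(p(t),z(t))$ be the coordinates (3) of $x(t)$ and its exact gradients. Let $(\hat p(t),\hat z(t))$ be those of $(x(t),\hat g(t))$, and $(p^*,z^*)$ those of the solution. Then $\hat p=p+e/(M-\mu)$ and $\hat z=z-e/(M-\mu)$. Equations (8) and (4) become

$$\hat p(t)+\sum_{k=0}^tG_k\hat z(t-k)=0,\qquad p^*+\sum_{k\ge0}G_kz^*=0. \tag{14}$$

For $0\le t\le T$ put

$$\tilde p(t)=\rho_0^{-t}(p(t)-p^*),\qquad\tilde z(t)=\rho_0^{-t}(z(t)-z^*),\qquad\tilde e(t)=\frac{\rho_0^{-t}e(t)}{M-\mu}.$$

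Let $\lambda=\rho_1/\rho_0\le1-\delta$, and let $\mathcal T$ be the lower triangular block Toeplitz matrix with blocks $\lambda^kY_k$. Subtracting the equations in (14) gives

$$\tilde p+\mathcal T\tilde z=u,\qquad u=u^0+(\mathcal T-I)\tilde e,\qquad u^0(t)=\rho_0^{-t}\sum_{k>t}G_kz^*. \tag{15}$$

By (7) at $\zeta=\rho_1$, we have $\frac\delta{2\kappa}I\preceq Y_0\preceq\frac2\delta I$. Since $\sum_kY_k\cos k\phi\succ0$ for all $\phi$, its Fourier coefficients satisfy $\|Y_k\|\le2\|Y_0\|\le4/\delta$. Consequently,

$$\|\mathcal T\|\le4\delta^{-2},\qquad\|u^0(t)\|\le4\delta^{-2}\lambda^t\|z^*\|.$$

Moreover, (7) gives $\operatorname{Re}Y(\lambda\zeta)\succeq\frac{\delta^2}{4\kappa}I$ on the unit circle. By Parseval's identity,

$$\langle\mathcal T\tilde z,\tilde z\rangle\ge\frac{\delta^2}{4\kappa}\|\tilde z\|^2.$$

Take the inner product of (15) with $\tilde z$. Since $\langle\tilde p,\tilde z\rangle\ge0$ by (5), we obtain $\|\tilde z\|\le4\kappa\delta^{-2}\|u\|$. Hence

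$$\rho_0^{-T}\|x(T)-x^*\|\le\|\tilde p+\tilde z\|=\|u+(I-\mathcal T)\tilde z\|\le21\kappa\delta^{-4}\|u\|.$$

Finally, $\|u\|\le4\delta^{-5/2}\|z^*\|+5\delta^{-2}\|\tilde e\|$. Each map $y\mapsto My-\nabla f_i(y)$ is $(M-\mu)$-Lipschitz, so $\|z^*\|\le R\kappa/(\kappa-1)$. This proves (11) with a polynomially bounded $C_0$. Lemma 4.1 and $1-\rho_0^2/\rho^2\ge\delta$ complete the proof. ∎

**Theorem 4.2.** *Let A1–A3 hold, consider (1), and put $\alpha_{\rm loc}=\min_i\alpha_i$. The iterates of WN satisfy (12) with $\rho=e^{-\theta\alpha_{\rm loc}}$, where $C$ depends only on $\theta$, $\alpha_{\rm loc}$, $\beta\mu$ and $\max_i\mu_i/\mu$. Up to step $T\ge1$, each node uses at most $\log_2T+C'$ evaluations, with $C'$ independent of $n$ and $T$. Moreover,*

$$\frac1{\alpha_{\rm loc}}\le\max\Big\{\tau_{\max},\ \frac{\tau_{\rm rms}}{\sqrt{\beta\mu}}\Big\}. \tag{16}$$

*Proof.* Put $c_{ij}=w_{ij}/\beta$ and $\alpha_0=\sqrt\theta\,\alpha_{\rm loc}$. Define

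$$m^*_{ij}=s^*_{ji}=\frac{x_j^*-r_{ij}x_i^*}{1-r_{ij}}.$$

These vectors satisfy the relation in line 4 of Algorithm 3.3, and $k_{ij}(x_i^*-m^*_{ij})=c_{ij}(x_i^*-x_j^*)$. They therefore form a stationary point of the exact iteration. Denote deviations from this point by a tilde.

On one link, dropping indices, $\tilde s=(1+r)\tilde x-r\tilde m$. Squaring this relation gives

$$k\langle\tilde x,\tilde x-\tilde m\rangle=\gamma\big(\|\tilde s\|^2-r^2\|\tilde m\|^2\big)-c\,\frac{(1-r)^2}{2r}\|\tilde x\|^2,\qquad\gamma=\frac{c(1-r)}{2r(1+r)}.$$

Here $(1-r_{ij})^2/(2r_{ij})=\cosh(\alpha_{ij}\tau_{ij})-1$. Since $\cosh(\sqrt\theta\,s)-1\le\theta(\cosh s-1)$, equation (10) yields

$$\sum_{j\in O_i}c_{ij}\big(\cosh(\alpha_{ij}\tau_{ij})-1\big)\le\theta\mu_i. \tag{17}$$

Subtract the stationary equation from (8), and take the inner product with $\tilde x_i(t)$. With $\nu=(1-\theta)\mu$, strong convexity and Young's inequality give

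$$\frac\nu2\|\tilde x_i(t)\|^2+\sum_{j\in O_i}\gamma_{ij}\big(\|\tilde s_{ij}(t)\|^2-r_{ij}^2\|\tilde m_{ij}(t)\|^2\big)\le\frac{\|e_i(t)\|^2}{2\nu}.$$

Multiply by $e^{2\alpha_0t}$, and sum over $i$ and $t\le T$. As $\alpha_0\le\alpha_{ij}$,

$$e^{2\alpha_0(t+\tau_{ij})}r_{ij}^2\|\tilde m_{ij}(t+\tau_{ij})\|^2\le e^{2\alpha_0t}\|\tilde s_{ji}(t)\|^2. \tag{18}$$

Thus every negative term is cancelled, except those with $t<\tau_{ij}$, for which $\tilde m_{ij}(t)=-m_{ij}^*$. For one ordered pair $(i,j)$, their total size is at most

$$\gamma_{ij}\frac{1-r_{ij}^2}{2\alpha_{ij}}\|m^*_{ij}\|^2\le\frac{c_{ij}}{2r_{ij}\alpha_0}\big(\|x_i^*\|^2+\|x_j^*\|^2\big).$$

Put $\bar\mu=\max_i\mu_i$. By $1/(2r_{ij})\le\cosh(\alpha_{ij}\tau_{ij})$ and (17), the sum over all ordered pairs is at most $2(\bar\mu+\beta^{-1})\|x^*\|^2/\alpha_0$. We conclude that

$$e^{2\alpha_0T}\|x(T)-x^*\|^2\le\frac{4(\bar\mu+\beta^{-1})}{\nu\alpha_0}\|x^*\|^2+\frac1{\nu^2}\sum_{t=0}^Te^{2\alpha_0t}\|e(t)\|^2.$$

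This is (11) with $\rho_0=e^{-\alpha_0}<\rho$. Also $\tilde\alpha_i\ge\alpha_{\rm loc}$, with equality from step $D$ on. Hence Lemma 4.1 applies.

Finally, (16) follows from (10) and the inequality $\cosh s-1\le s^2$ on $[0,1]$. ∎

**Remark 4.1.** Both methods reach accuracy $\varepsilon$ with $\log_2\log(1/\varepsilon)+O(1)$ evaluations per node, which is the count of a quadratically convergent method. Neither needs to know $L$. WN also needs no knowledge of $M$, $N$ or the diameter.

## 5 A matching lower bound

Fix $\rho\in(0,1)$. A *configuration* consists of

- an integer $q\ge1$;
- subspaces $K_1,\dots,K_N$ of short sequences in $\ell^2(\mathbb R^q)$, such that $B^kK_j\subseteq K_i$ whenever $k\ge d_{ij}$;
- geometric sequences $z_1,\dots,z_N$ in $\ell^2(\mathbb R^q)$.

Let $P_i$ be the orthogonal projection onto $K_i^\perp$. The *signature* of the configuration is the vector $J\in\mathbb R^N$ with

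$$J_i=\langle P_iz_i,\,P_i(Qz)_i\rangle.$$

The space $K_i$ will contain everything that node $i$ can compute at time zero. The condition $J_i<0$ will let us fit a convex quadratic to the part of the solution outside this space.

**Lemma 5.1.** *If $0<\rho<\rho^*$, some configuration has $J_i<0$ for every $i$.*

*Proof.* Signatures form a convex cone: one can rescale the $z_i$, and orthogonal direct sums of configurations add their signatures. Suppose that this cone misses the open negative orthant. By separation, there is a nonzero $\omega\ge0$ such that

$$\sum_i\omega_iJ_i\ge0\quad\text{for every configuration.} \tag{19}$$

Let $\Omega=\operatorname{diag}(\omega)$. Configurations with $q=1$ and all $K_i=\{0\}$ show that $\Omega Q+Q\Omega\succeq0$. If $\omega_j=0$, the $j$th diagonal entry of this matrix vanishes, and hence so does its $j$th row. All off-diagonal entries of $Q$ are nonzero, so this would force $\omega=0$. Thus $\omega>0$.

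We claim that $X=\Omega(Q+\epsilon I)$ lies in $\mathcal P_\rho$ for every $\epsilon>0$. Suppose not. By Lemma 2.2, the affine space

$$\{\operatorname{Re}Y[B]:\ Y\in\mathcal A,\ Y(\rho)=X\}$$

misses the positive definite cone. This space is nonempty, as $Y=(\zeta/\rho)^DX$ shows. Separation gives a nonzero positive semidefinite operator on $\mathcal M^N$ whose inner product with each element of the space is nonpositive. Writing this operator as a sum of $q$ rank-one terms, we obtain a nonzero $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_i\in\mathcal M\otimes\mathbb R^q$ and

$$\langle Y[B]\xi,\xi\rangle\le0\quad\text{whenever }Y\in\mathcal A,\ Y(\rho)=X. \tag{20}$$

Write $\xi_i=z_i+v_i$, with $z_i$ geometric and $v_i$ short, and define

$$K_i=\operatorname{span}\{B^kv_j:\ 1\le j\le N,\ k\ge d_{ij}\}.$$

By the triangle inequality, these data form a configuration.

For $k\ge d_{ij}$, we may add any real multiple of $\zeta^k(\zeta-\rho)$ to the $(i,j)$ entry of $Y$ in (20). Since $(B-\rho I)z_j=0$, it follows that

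$$\langle B^{k+1}v_j,\xi_i\rangle=\rho\,\langle B^kv_j,\xi_i\rangle\qquad(k\ge d_{ij}).$$

These inner products vanish for $k\ge D$, and therefore for all $k\ge d_{ij}$. Thus $\xi_i\perp K_i$. As $v_i\in K_i$, we get $\xi_i=P_iz_i$.

For $Y$ as in (20), the $i$th component of $Y[B]\xi$ differs from $(Xz)_i$ by an element of $K_i$. Hence, by (19),

$$\langle Y[B]\xi,\xi\rangle=\sum_i\omega_i\big(J_i+\epsilon\|\xi_i\|^2\big)>0.$$

This contradicts (20) and proves the claim.

Lemma 2.1 iii) now gives $Q+\epsilon I\in\mathcal P_\rho$ for all $\epsilon>0$. By Lemma 2.1 iv), $\rho\ge\rho^*$, contrary to the hypothesis. ∎

**Theorem 5.1.** *Let A1 and A2 hold, with all delays equal to their bounds. Fix $0<\mu<M$, consider (1) or (2), and let $0<\rho<\rho^*$. There is an integer $q$ with the following property. For every integer $T\ge0$ there are quadratic costs in dimension $n=q(T+D+1)$, satisfying A3 and with every $x_i^*\neq0$, such that the outputs of every span method satisfy*

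$$\|x_i(t)-x_i^*\|\ge\rho^{t+D}\|x_i^*\|\quad\text{for all }i,\qquad\|x(t)-x^*\|\ge\frac{\rho^{t+D}}{2\kappa}R$$

*at all times $t=0,\dots,T$.*

*Proof.* Take a configuration from Lemma 5.1. Define the geometric sequences

$$p=-Qz,\qquad x^*=p+z,\qquad g^*=Mp+\mu z.$$

Then $\langle P_ip_i,P_iz_i\rangle=-J_i>0$. In particular,

$$P_ix_i^*\ne0,\qquad\|P_ig_i^*\|\le M\|P_ix_i^*\|. \tag{21}$$

*The subspaces.* Identify $\mathbb R^n$ isometrically with the space of $\mathbb R^q$-valued sequences that are geometric from index $T+D$ on. For $0\le t\le T$ let

$$K_i(t)=\{v:\ B^tv\in K_i\}\subseteq\mathbb R^n.$$

The first $t$ entries of such a sequence are free, and the remaining tail lies in $K_i$. The definition of a configuration gives

$$K_i(t-1)\subseteq K_i(t),\qquad K_j(t-\tau_{ij})\subseteq K_i(t)\quad(j\in O_i), \tag{22}$$

whenever the time indices are nonnegative. Let $P_{i,t}$ be the projection onto $K_i(t)^\perp$. For geometric $v$ and $v'$,

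$$\langle P_{i,t}v,P_{i,t}v'\rangle=\rho^{2t}\langle P_iv,P_iv'\rangle. \tag{23}$$

*The costs.* Fix $i$, and split $\mathbb R^n$ into the orthogonal subspaces

$$E_0=K_i(0),\qquad E_t=K_i(t)\ominus K_i(t-1)\ \ (1\le t\le T),\qquad E_{T+1}=K_i(T)^\perp.$$

Let $p^t$ and $z^t$ be the components of $p_i$ and $z_i$ in $E_t$. By (23),

$$\langle p^t,z^t\rangle=-(\rho^{2t-2}-\rho^{2t})J_i>0\quad(1\le t\le T),\qquad\langle p^{T+1},z^{T+1}\rangle=-\rho^{2T}J_i>0.$$

Thus $\|p^t-z^t\|<\|p^t+z^t\|$ for $t\ge1$. There is therefore a symmetric operator $U_t$ on $E_t$ with

$$\|U_t\|\le1,\qquad U_t(p^t+z^t)=p^t-z^t.$$

Indeed, a suitable multiple of a Householder reflection, or of the identity, has these properties. Put $U_0=0$, and define

$$H_i=\frac{M+\mu}2I+\frac{M-\mu}2\bigoplus_{t=0}^{T+1}U_t,\qquad f_i(y)=\tfrac12\langle y,H_iy\rangle+\langle g_i^*-H_ix_i^*,\,y\rangle.$$

Then $\mu I\preceq H_i\preceq MI$ and $\nabla f_i(x_i^*)=g_i^*$. Since $p+Qz=0$, (4) shows that $x^*$ is the solution.

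*The error.* For $t\ge1$, the $E_t$-component of $H_ix_i^*$ is $Mp^t+\mu z^t$, which is also that of $g_i^*$. Hence $\nabla f_i(0)\in K_i(0)$. As $H_i$ preserves each $E_t$, the map $\nabla f_i$ preserves each $K_i(t)$. Induction with (22) gives $\mathcal S_i(t)\subseteq K_i(t)$. By (23), every span method therefore has

$$\|x_i(t)-x_i^*\|\ge\rho^t\|P_ix_i^*\|.$$

Because $K_i$ consists of short sequences, $\|P_iv\|\ge\rho^D\|v\|$ for geometric $v$. This proves the first inequality. Together with (21), it also gives

$$\|\nabla f_i(0)\|\le\|g_i^*\|+M\|x_i^*\|\le2M\rho^{-D}\|P_ix_i^*\|.$$

Squaring and summing over $i$ proves the second inequality. ∎

**Remark 5.1.** Theorems 4.1 and 5.1 identify $\rho^*$ as the optimal dimension-independent factor. It is the same for quadratic costs as for all costs satisfying A3. Within the span model, adaptive step sizes and free global inner products cannot improve it. Conversely, limiting each node to $\log_2\log(1/\varepsilon)+O(1)$ evaluations does not worsen it.

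## 6 Explicit rates

The next lemma gives a necessary and a sufficient condition for membership in $\mathcal P_\rho$. The necessary condition uses exponential weights in the manner of Combes and Thomas [24].

**Lemma 6.1.** *Let $X$ be symmetric and $\rho=e^{-\alpha}$, with $\alpha>0$.*

*i) If $X\in\mathcal P_\rho$ and $\ell\in\mathbb Z^N$ satisfies $|\ell_i-\ell_j|\le d_{ij}$ for all $i,j$, then $[X_{ij}\cosh(\alpha(\ell_i-\ell_j))]\succ0$.*

*ii) If $X_{ij}\le0$ for $i\ne j$ and $X_\alpha:=[X_{ij}\cosh(\alpha d_{ij})]\succ0$, then $X\in\mathcal P_\rho$.*

*Proof.* i) Let $Y$ represent $X$. The matrix $[\zeta^{\ell_i-\ell_j}Y_{ij}(\zeta)]$ is a polynomial, and on the unit circle it is unitarily similar to $Y(\zeta)$. By the maximum principle, its Hermitian part is positive definite throughout the disc. Evaluate it at $\rho$.

ii) A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. So $h=X_\alpha^{-1}\mathbf 1$ is positive. After congruence by $\operatorname{diag}(h)$, we may assume that $X_\alpha\mathbf 1>0$.

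Let $\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $X$ is the sum of $\operatorname{diag}(X_\alpha\mathbf 1)$ and the blocks $|X_{ij}|(\cosh(\alpha d_{ij})I-\Sigma)$, placed in rows and columns $i,j$ for $i<j$. Each block is the value at $\rho$ of

$$|X_{ij}|\sinh(\alpha d_{ij})\,(I-\zeta^{d_{ij}}\Sigma)(I+\zeta^{d_{ij}}\Sigma)^{-1}.$$

This series is admissible and has positive semidefinite Hermitian part in the open disc. Apply Lemma 2.1 i) to the sum. ∎

Let $U$ be symmetric, nonnegative and irreducible, with spectral radius below 1. Define $\hat\alpha(U)$ as the unique $\alpha>0$ such that

$$\lambda_{\max}\big[U_{ij}\cosh(\alpha d_{ij})\big]=1.$$

**Theorem 6.1.** *Under A1 and A2, for both formulations,*

$$\hat\alpha(V)\le\alpha^*\le c_0\,\hat\alpha(V)\log N,$$

*where $c_0$ is an absolute constant. If the network is a path, with any weights and delays, then $\alpha^*=\hat\alpha(V)$.*

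*Proof.* The first inequality is Lemma 6.1 ii) applied to $Q=I-V$. On a path, let $\ell_i$ be the distance from one end. Then $|\ell_i-\ell_j|=d_{ij}$ for all pairs, and Lemma 6.1 i) gives equality.

For a general network we use Bourgain's theorem [25] in the following form. There is a random nonempty set $S$ of nodes such that $\ell_i=\min_{s\in S}d_{is}$ satisfies

$$\mathbb E|\ell_i-\ell_j|\ge\frac{d_{ij}}{c_0\log N}\quad\text{for all }i,j.$$

Put $\alpha=c_0\hat\alpha(V)\log N$, and let $v\ge0$ be the unit Perron vector of $[V_{ij}\cosh(\hat\alpha(V)d_{ij})]$. Jensen's inequality gives

$$\mathbb E\sum_{i,j}v_iv_jV_{ij}\cosh(\alpha(\ell_i-\ell_j))\ge1.$$

For some $S$, the conclusion of Lemma 6.1 i) therefore fails for $Q$. Hence $Q\notin\mathcal P_{e^{-\alpha}}$, and $\alpha^*\le\alpha$. ∎

### 6.1 Personalized optimization

Call the delays *balanced* if some $\ell\in\mathbb Z^N$ has $|\ell_i-\ell_j|=\tau_{ij}$ on every edge. This holds on trees with arbitrary delays, on bipartite networks with equal delays, and on Cartesian products of such networks.

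**Corollary 6.1.** *Consider (1) under A1 and A2. Take $\mu_i=\mu$ in (10), and put $\bar\alpha=\hat\alpha(W/(1+\beta\mu))$.*

*i) For every $M$, we have $\alpha^*\ge\bar\alpha\ge\alpha_{\rm loc}$.*

*ii) If the delays are balanced, then $\alpha^*\to\bar\alpha$ as $M\to\infty$. If also all $\alpha_i$ coincide, then $\bar\alpha=\alpha_{\rm loc}$.*

*Proof.* Let $A=\mu I+\beta^{-1}(I-W)$. For $\alpha<\bar\alpha$, Lemma 6.1 ii) gives $A\in\mathcal P_{e^{-\alpha}}$. By Lemma 2.1 ii), the same cone contains $Q=(I+(M-\mu)A^{-1})^{-1}$. At $\alpha=\alpha_{\rm loc}$, the row sums of $[w_{ij}\cosh(\alpha d_{ij})]$ are at most $1+\beta\mu$. This proves i).

For balanced delays, $|\ell_i-\ell_j|\le d_{ij}$ for all pairs, and $d_{ij}=\tau_{ij}$ on edges. If $\alpha>\bar\alpha$, the matrix $[A_{ij}\cosh(\alpha(\ell_i-\ell_j))]$ has a negative eigenvalue. Since $MQ\to A$, Lemma 6.1 i) gives $\alpha^*\le\alpha$ for large $M$. If all $\alpha_i$ coincide, the row sums above all equal $1+\beta\mu$, so $\bar\alpha=\alpha_{\rm loc}$. ∎

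**Remark 6.1.** For unit delays, (10) gives $\cosh\alpha_{\rm loc}\ge1+\beta\mu$. On every topology, WN therefore attains every factor in $(0,1)$ above

$$\frac1{1+\beta\mu+\sqrt{2\beta\mu+\beta^2\mu^2}}.$$

The corresponding factor in [10] is $1/(1+\beta\mu)$. On bipartite networks with $w_{ii}=0$, Corollary 6.1 shows that no span method guarantees a smaller factor than the displayed one for all $M$.

**Remark 6.2.** Synchronous rounds can lose an unbounded factor. Take the hypercube of dimension $k^2$, with edge weights $k^{-2}$ and $\beta\mu\le k^{-2}$. Let the delays be $k$ in one direction and 1 in all others. Then $\tau_{\rm rms}\le\sqrt2$, and WN needs time $O((\beta\mu)^{-1/2})$ per digit. For large $M$, Theorem 5.1 and Corollary 6.1 with unit delays show that a span method working in rounds needs $\Omega((\beta\mu)^{-1/2})$ rounds per digit. Each round takes time $k$.

### 6.2 Consensus optimization

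**Corollary 6.2.** *Consider (2) under A1 and A2, and let $d_{\rm rms}^2=N^{-2}\sum_{i,j}d_{ij}^2$. Then*

$$\frac1{\alpha^*}\le\max\{D,\ \sqrt\kappa\,d_{\rm rms}\}.$$

*On a path with unit delays, $\alpha^*$ is the positive root of*

$$\frac{\sinh(N\alpha)}{N\sinh\alpha}=\frac{\kappa+1}{\kappa-1}.$$

*Proof.* Let $1/\alpha=\max\{D,\sqrt\kappa\,d_{\rm rms}\}$. On $[0,1]$ we have $\cosh^2s\le1+2s^2$. The Frobenius norm of $[V_{ij}\cosh(\alpha d_{ij})]$ is therefore at most $(1-1/\kappa)(1+2/\kappa)^{1/2}<1$. Apply Theorem 6.1.

On the path, put $u_i=\cosh(\alpha(i-\frac{N+1}2))$ and $v_i=\sinh(\alpha(i-\frac{N+1}2))$. Then $[\cosh(\alpha(i-j))]=uu^\top-vv^\top$ and $u\perp v$. The largest eigenvalue of this matrix is

$$\|u\|^2=\frac N2+\frac{\sinh(N\alpha)}{2\sinh\alpha}.$$

By Theorem 6.1, it equals $N\kappa/(\kappa-1)$ at $\alpha=\alpha^*$. ∎

For $N=2$ this recovers the familiar factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a fixed path, $\alpha^*\sim\sqrt{12/(\kappa(N^2-1))}$ as $\kappa\to\infty$.

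The first bound can be much smaller than the time $O(D\sqrt\kappa)$ per digit obtained by aggregating over a spanning tree [1]. For example, attach a path of length $D-1$ to a clique on $D^3$ nodes, with unit delays. Then $d_{\rm rms}\le\sqrt3$, and the time per digit is $O(D+\sqrt\kappa)$.

## 7 Conclusions

For personalized and consensus optimization with known delay bounds, the interpolation threshold (6) is the optimal dimension-independent convergence factor of span methods on every connected network. Every factor above it is compatible with global convergence and a doubly logarithmic number of local evaluations, without Hessian exchange or global synchronization. For the personalized problem, an accelerated rate is available from local information alone.

Three limitations remain. The lower bound is restricted to span methods, and its dimension grows with the horizon. The method that matches it on every network needs an offline design and relays several vectors per link. Finally, both methods are tuned to known delay bounds and wait for overdue messages. We do not know whether the same rates can be reached when these bounds are unknown.
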